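\documentclass[10pt]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm,mathrsfs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}
\newtheorem{rem}{Remark}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dep}{\mathscr{D}}

\begin{document}

\title{A Necessary and Sufficient Graph Condition for the Dependency of Transfer Functions in Networks with Partial Excitation and Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns linear dynamic networks with known topology and independently parametrised modules, in which only some vertices are excited and measured. Generic identifiability is governed by the polynomial relations among the available transfer functions, but counting vertex-disjoint paths detects only vanishing minors. We prove a Menger-type theorem for all such relations. For any $n$ vertices of a network of any size, with or without feedback, there is a set of at most $h(n)$ vertices containing them with the following property: the relations among the transfer functions between the $n$ vertices are determined by which members of the set are joined by a path avoiding the other members. This gives necessary and sufficient graph conditions, decidable in deterministic polynomial time, in two settings. The first is generic local or global identifiability of one module, when the numbers of excitations and measurements are both fixed. The second is generic local identifiability of the whole network, and generic global identifiability if it is acyclic, when just one of these numbers is fixed. Identifiability refers to complex module values at one frequency. The function $h$ is computable but very large.
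\end{abstract}

\section{Introduction}

An interconnected linear system is commonly modelled by a directed graph whose vertices carry signals and whose edges carry transfer functions, called modules. Since sensors and actuators can seldom be placed everywhere, one would like to tell from the graph which modules an experiment can determine.

When all vertices are excited, or all are measured, this question is answered by rank conditions and, generically, by vertex-disjoint paths \cite{Weerts,HGB}. Less is known when excitation and measurement are both partial. Exact conditions exist for trees \cite{BGH}, cycles \cite{CSLV,MGB} and separable networks \cite{LH23}, and graph conditions for a single module are given in \cite{SCV}. For a general topology, generic local identifiability can be tested by a numerical rank computation at a random point \cite{LH20}, while the path conditions of \cite{LH21} leave a gap between necessity and sufficiency. A test based on Gr\"obner bases appears in \cite{HMA}, and \cite{Hansson} shows that local and global identifiability differ.

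Our starting point is the work of Cheng, Shi, Lestas and Van den Hof \cite{CSLV}. They observe that an identifiable network needs at least as many independent transfer functions as it has modules, and they ask how the dependencies among these functions can be recognised. Their sufficient condition is that a small vertex separator forces a minor to vanish. There are, however, dependencies that no minor reveals.

We show that every dependency is nevertheless caused by a bounded number of vertices. Fix $n$ vertices of a network. All but $h(n)$ vertices can then be removed by immersion, with the resulting modules treated as new independent unknowns, without changing any dependency among the transfer functions between the $n$ vertices (Theorem~\ref{thm:main}). In particular, the number of independent transfer functions is a minimum over vertex sets of bounded size, as the generic rank is by Menger's theorem. From this we derive exact graph conditions for generic identifiability of a single module, when the numbers of excitations and measurements are fixed (Theorem~\ref{thm:single}). We do the same for generic local identifiability of the full network when one of these numbers is fixed, and for its global version in acyclic networks (Theorem~\ref{thm:full}). All modules are assumed unknown and independent. The bound $h$ is far too large for practical use, so the results are structural.

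The closest earlier result is the cut-covering lemma of Kratsch and Wahlstr\"om \cite{KW}, by which $O(n^3)$ vertices suffice to preserve all \emph{ranks}. We follow their plan of removing one irrelevant vertex at a time, but an arbitrary dependency does not come with a minimum cut, and the vertex has to be found differently. Looking for it inside a large wall is an idea of Robertson and Seymour \cite{RS}, and we use the directed grid theorem \cite{KK}. Reversing paths without changing the associated point of a Grassmannian is familiar from planar networks \cite{Postnikov}.

Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:existing} reviews the known sources of dependency. Section~\ref{sec:main} proves the results, and Section~\ref{sec:con} concludes.

\textit{Notation:} $M_{A,B}$ is the submatrix of $M$ with rows in $A$ and columns in $B$. The field generated over $\mathbb{C}$ by the entries of $M$ is $\mathbb{C}(M)$. Closures are Zariski closures.

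\section{Preliminaries and Problem Setting}\label{sec:pre}

\subsection{Graph Theory}

Let $\cG=(\cV,\cE)$ be a directed graph, and let $\cN_j^-$ and $\cN_j^+$ be the sets of in-neighbours and out-neighbours of $j$. Paths and cycles are directed, and a single vertex counts as a path. We write $b_\cG(A\to B)$, or $b(A\to B)$, for the largest number of vertex-disjoint paths from $A$ to $B$. By Menger's theorem it is the least size of a \emph{separator}, a vertex set that meets every path from $A$ to $B$.

A \emph{cylindrical wall} of order $k$ consists of $k$ disjoint cycles and $2k$ disjoint \emph{radial} paths. Each radial path meets each cycle in a nonempty subpath. The radial paths occur in the same cyclic order on all cycles, and they cross the cycles alternately from first to last and from last to first.

\begin{lem}[\cite{KK}]\label{lem:grid}
There is a computable function $\omega$ such that, if $\cG$ contains no cylindrical wall of order $k$, then for every nonempty $W\subseteq\cV$ there is a set $X$ with $|X|<\omega(k)$ for which no strong component of $\cG-X$ contains more than half of $W$.
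\end{lem}

This is a special case of \cite[Thm.~3.7, Rem.~3.4]{KK}, where a wall of order $k$ is obtained from a bramble of order $\omega(k)$. If no such $X$ exists, the components containing more than half of $W$ intersect pairwise and form such a bramble.

\subsection{Dynamic Network Model}

A network on a simple graph $\cG$ is described by
\begin{equation*}
w=G(q)w+I_{\cV,\cR}\,r,\qquad y=w_\cC ,
\end{equation*}
where $\cR$ and $\cC$ are the excited and measured vertices, $K=|\cR|$ and $N=|\cC|$. The entry $G_{ji}$ is the module on the edge $(i,j)$, and it is zero if there is no such edge. The data determine $T_{\cC,\cR}$, where $T=(I-G)^{-1}$.

Throughout, all modules are unknown and independently parametrised, and we treat them as independent indeterminates. As a power series, $T_{ji}$ is the sum of the weights of the walks from $i$ to $j$, and
\begin{equation}\label{eq:der}
\partial T_{ab}/\partial G_{ji}=T_{aj}T_{ib}.
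\end{equation}
The derivative with respect to the module on an edge $e$ is written $\partial_e$.

\begin{defn}[Dependency]
A dependency of a submatrix of $T$ is a complex polynomial that vanishes identically on its entries. The ideal of dependencies of $T_{Z,Z}$ is $\dep_Z(\cG)$. The largest number of algebraically independent entries of $T_{A,B}$ is $\tau_{A,B}(\cG)$.
\end{defn}

\begin{defn}[Generic identifiability]
A module is locally identifiable if it is algebraic over $\mathbb{C}(T_{\cC,\cR})$, and globally identifiable if it belongs to this field. A network has either property if all its modules have it.
\end{defn}

Equivalently, for almost all complex module values, $T_{\cC,\cR}$ leaves finitely many values of the module, respectively one value. A network is locally identifiable exactly when $\tau_{\cC,\cR}(\cG)=|\cE|$, which is the sharp form of the count in \cite{CSLV}.

\section{Existing Conditions for Dependency}\label{sec:existing}

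The generic rank of a submatrix of $T$ is given by \cite{Woude}
\begin{equation}\label{eq:rank}
\operatorname{rank}T_{B,A}=b(A\to A').\big|_{A'=B}
\end{equation}
Hence a square submatrix whose columns are cut off from its rows by a smaller vertex set has zero determinant. These are the dependencies used in \cite{CSLV}. The next example, of a type known in network coding \cite{Meng}, shows that there are others.

\begin{exam}\label{ex:cubic}
Let $\cR=\{1,2,3\}$ and $\cC=\{4,5,6\}$. Vertex $7$ has in-neighbours $1,2$ and out-neighbours $4,6$. Vertex $8$ has in-neighbours $1,3$ and out-neighbours $4,5$. The other edges are $(2,5)$ and $(3,6)$. From $T_{41}=G_{47}G_{71}+G_{48}G_{81}$ we get
\begin{equation}\label{eq:cubic}
T_{41}T_{62}T_{53}=T_{42}T_{61}T_{53}+T_{43}T_{51}T_{62}.
\end{equation}
The other eight entries are independent, so this irreducible cubic generates all dependencies of $T_{\cC,\cR}$. No minor of $T_{\cC,\cR}$ vanishes.
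\end{exam}

A more general sufficient condition comes from immersion \cite{Dankers}. For $S\subseteq\cV$, the \emph{immersed graph} $\cG\langle S\rangle$ has vertex set $S$. It has an edge $(i,j)$ whenever $\cG$ has a walk of positive length from $i$ to $j$ with no inner vertex in $S$. Loops are allowed, and each edge gets its own independent module. With $D=\cV\setminus S$ we have $T_{S,S}=(I-\hat G)^{-1}$, where
\begin{equation*}
\hat G=G_{S,S}+G_{S,D}(I-G_{D,D})^{-1}G_{D,S}
\end{equation*}
is supported on the edges of $\cG\langle S\rangle$. Therefore
\begin{equation}\label{eq:easy}
\dep_Z(\cG\langle S\rangle)\subseteq\dep_Z(\cG)\quad\text{for all } S\supseteq Z.
\end{equation}
For instance, \eqref{eq:cubic} holds in every network that can be immersed to the graph of Example~\ref{ex:cubic}. The inclusion can be strict, because the entries of $\hat G$ need not be independent. In the example, \eqref{eq:cubic} is lost if $S$ omits vertex $7$.

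\section{Main Results}\label{sec:main}

We first state a converse of \eqref{eq:easy}. The next three subsections prove it, and the last one applies it to identifiability.

\subsection{A Necessary and Sufficient Condition for Dependency}

\begin{thm}\label{thm:main}
There is a computable function $h$ with the following property. For every graph $\cG$ and every set $Z$ of at most $n$ vertices, there is a set $S\supseteq Z$ with $|S|\le h(n)$ and
\begin{equation}\label{eq:main}
\dep_Z(\cG\langle S\rangle)=\dep_Z(\cG).
\end{equation}
\end{thm}

\begin{coro}\label{cor:min}
Let $Z\supseteq\cR\cup\cC$ with $|Z|\le n$, and let $S$ range over the supersets of $Z$ with at most $h(n)$ vertices.
\begin{enumerate}
\item A polynomial is a dependency of $T_{\cC,\cR}$ in $\cG$ if and only if it is one in some $\cG\langle S\rangle$.
\item $\tau_{\cC,\cR}(\cG)=\min_S\tau_{\cC,\cR}(\cG\langle S\rangle)$.
\item Every $S$ that minimises $\tau_{Z,Z}(\cG\langle S\rangle)$ satisfies \eqref{eq:main}. For fixed $n$, such an $S$ can be found in deterministic polynomial time.
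\end{enumerate}
\end{coro}

\begin{proof}
Statements 1) and 2) follow from \eqref{eq:easy} and \eqref{eq:main}. The ideals in \eqref{eq:easy} are prime, so they are equal when their dimensions are equal. There are at most $(|\cV|+1)^{h(n)}$ sets $S$, and each $\cG\langle S\rangle$ is found by graph search. Its value of $\tau_{Z,Z}$ is the rank of a symbolic Jacobian whose size is bounded in terms of $n$.
\end{proof}

Thus the network enters only through reachability questions. All algebra is confined to a finite list of graphs that depends on $n$ alone.

\begin{rem}
If $\cR\cap\cC=\emptyset$, rescaling signals scales the rows and columns of $T_{\cC,\cR}$ independently. A dependency of degree $d$ is then a sum of dependencies that each involve at most $d$ rows and $d$ columns. Each of these is explained by at most $h(2d)$ vertices, whatever $K$ and $N$ are.
\end{rem}

\subsection{Elimination in a Bipartite Graph}

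To handle feedback, we must be free to solve an equation for a different signal. We therefore use the bipartite graph of the network equations.

A \emph{pattern} $\cB$ is a bipartite graph between rows and columns, with some columns designated as \emph{terminals}. It is required to have an \emph{admissible matching}, one that covers all rows and all nonterminal columns. Let $M$ be a generic matrix supported on $\cB$, and project $\ker M$ onto the terminal coordinates. The closure of the set of these subspaces in the Grassmannian is denoted by $\cW(\cB)$. Adding edges to $\cB$ can only enlarge $\cW(\cB)$.

An admissible matching turns $\cB$ into a network whose vertices are the columns. The row matched to $j$ is solved for $w_j$, which gives an edge $(i,j)$ for every other column $i$ of that row. The unmatched terminals form the set $\cI$ of \emph{inputs}, the matched terminals form the set $\cO$ of \emph{outputs}, and all other vertices are \emph{hidden}. The subspace above is the graph of
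\begin{equation*}
H=T_{\cO,\cI}.
\end{equation*}
So $\cW(\cB)$, which does not depend on the matching, carries the same information as the dependencies of $H$.

\begin{defn}[Elimination]
Let $e=(\rho,x)$ be an edge of $\cB$ whose column $x$ is not a terminal. The graph $\cB/e$ is obtained by joining every neighbour of $\rho$ to every neighbour of $x$, and then deleting $\rho$ and $x$. The edge $e$ is \textbf{lossless} if $\cW(\cB/e)=\cW(\cB)$.
\end{defn}

\begin{lem}\label{lem:elim}
The graph $\cB/e$ is a pattern, and $\cW(\cB)\subseteq\cW(\cB/e)$. If $\tilde\cB$ arises from $\cB$ by making some columns terminal and adding new terminal columns, then every lossless edge of $\tilde\cB$ is a lossless edge of $\cB$.
\end{lem}

\begin{proof}
Fix an admissible matching of $\cB$. The matched columns of a generic $M$ form a nonsingular matrix. The Schur complement of $M$ at the entry $e$ is supported on $\cB/e$, has the same projected kernel, and is nonsingular on the remaining matched columns. Hence $\cB/e$ has an admissible matching with the same inputs, and the inclusion follows. These two matchings are also admissible for $\tilde\cB$ and $\tilde\cB/e$. The matrices $H$ of $\cB$ and $\cB/e$ are then corresponding submatrices of those of $\tilde\cB$ and $\tilde\cB/e$, which proves the last claim.
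\end{proof}

Given an admissible matching, we call a hidden vertex $v$ lossless if its matching edge is l	ossless. Let $\cG^v$ be the network $\cG$ with all missing edges $(i,l)$ added, where $i\in\cN_v^-$, $l\in\cN_v^+$ and $i\ne l$. Eliminating $v$ gives the subnetwork $\cG^v-v$. Consequently, \emph{$v$ is lossless if every dependency of $H$ in $\cG$ remains valid in $\cG^v$}.

\subsection{Graph-Based Conditions for Lossless Elimination}

In this subsection, $\cG$ is the network of a pattern with at most $t\ge1$ terminals, and
\begin{equation*}
c=(t+1)(2t^2+2).
\end{equation*}
Let $P$ be a path, and let $U$ be its set of inner vertices. A \emph{side edge} is an edge outside $P$ with an end in $U$. For $J\subseteq U$, let $\cG_J$ be obtained by deleting the side edges that have an end in $U\setminus J$.

\begin{defn}
The path $P$ is \textbf{well attached} if $U$ can be divided into $c$ consecutive nonempty subpaths, called blocks, so that every block $J$ satisfies
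\begin{align*}
b_{\cG_J}(\cI\to J)&=b_\cG(\cI\to U),\\
b_{\cG_J}(J\to\cO)&=b_\cG(U\to\cO).
\end{align*}
\end{defn}

The next lemma is the main algebraic step. It shows that the modules along such a path can imitate any direct connection from a signal entering the path to a signal leaving it.

\begin{lem}\label{lem:path}
A network with a well attached path has a lossless vertex.
\end{lem}

\begin{proof}
Let $X^-$ and $X^+$ be minimum separators from $\cI$ to $U$ and from $U$ to $\cO$, of sizes $k^-$ and $k^+$. As $k^-+k^+\le t$, some $2t^2+2$ consecutive blocks avoid both. Shorten $P$ so that these blocks form $U$. This only enlarges the graphs $\cG_J$. Every vertex of $U$ is now hidden, since an input or output in $U$ would belong to a separator.

Let $E_0$ be the set of edges with an end in $U$, and put
\begin{equation*}
\alpha_i=T_{i,X^-},\qquad u_j=T_{X^+,j}.
\end{equation*}

\textit{Step 1: The matrices $u_j\alpha_i$, $(i,j)\in E_0$, span all $k^+\times k^-$ matrices over $\mathbb{C}(G)$.}
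Otherwise there is a nonzero matrix $\Omega$ over $\mathbb{C}(G)$ such that $\sigma_{ij}=\alpha_i\Omega u_j$ vanishes for all $(i,j)\in E_0$. Call a side edge $(i,v)$ with $v\in U$ an \emph{entry}, and a side edge $(w,l)$ with $w\in U$ an \emph{exit}. Differentiating $\sigma_{iv}=0$ with respect to $G_{lw}$ gives, by \eqref{eq:der},
\begin{equation}\label{eq:hess}
T_{wv}\sigma_{il}+T_{il}\sigma_{wv}=-\alpha_i\frac{\partial\Omega}{\partial G_{lw}}u_v .
\end{equation}
Regard the left side as a matrix indexed by entries and exits. The right side shows that its rank is at most $k^-k^+$. This rank does not change when $\Omega$ is multiplied by a nonzero scalar.

Multiply the module of every side edge by $\varepsilon$. Scale $\Omega$ by a power of $\varepsilon$ so that it has a finite nonzero value at $\varepsilon=0$, and denote values at $\varepsilon=0$ by a bar. Then $\bar T$ belongs to the network without side edges. Let $\pi_v$ be the product of the modules of $P$ up to $v$. There are vectors $a,d$ and a scalar $\gamma$ such that, for all $v,w\in U$,
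\begin{equation*}
\bar\alpha_w=\pi_wa,\quad \bar u_v=\frac{d}{\pi_v},\quad
\bar T_{wv}=\frac{\pi_w}{\pi_v}(\chi_{vw}+\gamma).
\end{equation*}
Here $\chi_{vw}=1$ if $v$ equals or precedes $w$ on $P$, and $\chi_{vw}=0$ otherwise. The term $\gamma$ accounts for walks that return from the end of $P$ to its start.

The equations $\sigma_{ij}=0$ on edges of $P$, entries and exits give, respectively,
\begin{equation}\label{eq:three}
a\bar\Omega d=0,\qquad \bar\alpha_i\bar\Omega d=0,\qquad a\bar\Omega\bar u_l=0 .
\end{equation}
In particular $\bar\sigma_{wv}=0$. So the matrix $[(\chi_{vw}+\gamma)\bar\sigma_{il}]$ has rank at most $k^-k^+$. Since $[\bar\sigma_{il}]$ has rank at most $k^-$,
\begin{equation}\label{eq:low}
\operatorname{rank}[\chi_{vw}\bar\sigma_{il}]\le k^-(k^++1)\le t^2 .
\end{equation}

For a block $J$, take $k^-$ disjoint paths from $\cI$ to $J$ in $\cG_J$, and stop each just before it first meets $J$. The shortened paths pass through $X^-$ and use no side edge. Each ends at the tail of an entry of $J$ or at the predecessor of $J$ on $P$. By \eqref{eq:rank}, the vectors $\bar\alpha_i$ of the entries of $J$, together with $a$, span all row vectors. Likewise the vectors $\bar u_l$ of the exits of $J$, together with $d$, span all column vectors.

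As $\bar\Omega\neq0$, it follows from \eqref{eq:three} that for any two blocks there is an entry of the first and an exit of the second with $\bar\sigma_{il}\ne0$. Make this choice for blocks $2s-1$ and $2s$, for $s=1,\dots,t^2+1$. We obtain a triangular submatrix of $[\chi_{vw}\bar\sigma_{il}]$ of order $t^2+1$ with nonzero diagonal. This contradicts \eqref{eq:low}.

\textit{Step 2: Every $v\in U$ is lossless.}
Work in $\cG^v$, and let $y$ be the vector of new modules. A walk in $\cG^v$ becomes a walk in $\cG$ when $v$ is inserted into each new edge, and $U$ avoids $X^-\cup X^+$. So for every edge $(i,j)$ that is new or lies in $E_0$, all walks from $\cI$ to $i$ meet $X^-$, and all walks from $j$ to $\cO$ meet $X^+$. Splitting them at the first visit to $X^-$ and the last visit to $X^+$ gives
\begin{equation*}
\partial H/\partial G_{ji}=\Phi^+u_j\alpha_i\Phi^-,
\end{equation*}
where $\Phi^+$ and $\Phi^-$ do not depend on the edge. By Step~1 and Cramer's rule, each new module $y_s$ satisfies
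\begin{equation}\label{eq:field}
\frac{\partial H}{\partial y_s}=\sum_{e\in E_0}c_{se}\,\partial_eH,
\end{equation}
where the $c_{se}$ are power series in $y$ over the field of the old modules.

Let $f$ be a dependency of $H$ in $\cG$. In $\cG^v$, the series $F=f(H)$ vanishes at $y=0$, and it satisfies \eqref{eq:field} in place of $H$. Suppose that $F\ne0$, and let $p\ge1$ be its order in $y$. The right side of \eqref{eq:field} has order at least $p$, while the left side has order $p-1$ for some $s$. Hence $F=0$.
\end{proof}

The next two lemmas produce well attached paths.

\begin{lem}\label{lem:wall}
A network containing a cylindrical wall of order $tc+1$ has a well attached path.
\end{lem}

\begin{proof}
For a family $\mathcal F$ of cycles of the wall, let $r^-$ be the largest number of disjoint paths from $\cI$ that end on distinct cycles of $\mathcal F$. Define $r^+$ likewise for paths to $\cO$, so that $r^-+r^+\le t$. Start with all cycles. Whenever discarding at most $t^2$ cycles lowers $r^-+r^+$, discard them. This happens at most $t$ times, and it leaves a family $\mathcal F$ of more than $t^2$ cycles.

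Some $r^-$ vertices separate $\cI$ from all cycles of $\mathcal F$. To see this, attach a new sink to all vertices of each cycle and apply Menger's theorem. If a minimum separator contained new sinks, discarding their cycles would lower $r^-$.

Choose successively $t$ systems of $r^-$ disjoint paths from $\cI$. Each system ends on distinct cycles of $\mathcal F$ on which no earlier system ends, and it has least total length subject to this. It then meets only its own end cycles and those of earlier systems among the cycles of $\mathcal F$, since otherwise a path could be shortened. Choose $t$ systems towards $\cO$ in the same way. There are at most $t^2$ end cycles in all, so some $C\in\mathcal F$ is met by no system.

Take an arc of $C$ whose inner vertices form $c$ blocks, each containing the intersections of $C$ with $2t$ consecutive radial paths. Let $J$ be a block, and let $Y$ be any vertex set with $|Y|<r^-\le t$. One of the $t$ systems from $\cI$ has all its end cycles disjoint from $Y$, and one of its paths avoids $Y$. Follow this path and then its end cycle. Of the $t$ radial paths leading from that cycle to $J$, one avoids $Y$. We have reached $J$ from $\cI$ while avoiding $Y$ and $C\setminus J$. Hence
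\begin{equation*}
b_{\cG_J}(\cI\to J)\ge r^-\ge b_\cG(\cI\to U).
\end{equation*}
The reverse inequality is trivial, and the argument for $\cO$ is symmetric.
\end{proof}

\begin{lem}\label{lem:chain}
There is a computable $m_0(t)$ such that, if some path meets $m_0(t)$ strong components, then the network has a well attached path.
\end{lem}

\begin{proof}
Let $P$ be the given path. List the strong components in topological order, and cut the list into \emph{layers} $V_0,\dots,V_{m+1}$. No edge leads to an earlier layer. We use only cutting positions for which $P_s=P\cap V_s$ is nonempty for $1\le s\le m$. A \emph{stretch} is a subpath $P_{[a,b]}=P_a\cup\dots\cup P_b$ with $1\le a\le b\le m$.

\textit{Step 1: Uniform layers.}
Apply Ramsey's theorem to pairs and quadruples of cutting positions. With $m$ as large as we wish, we may assume that
\begin{align*}
k^-&=b(\cI\to A), & \kappa&=\min\{2t,\,b(A\to B)\},\\
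k^+&=b(A\to\cO), & \beta&=\min\{t,\,b_{\cG-D}(A\to B)\}
\end{align*}
are constants. On the left, $A$ is any stretch. On the right, $A,D,B$ are any three consecutive stretches.

These properties persist when adjacent layers are merged. Take minimum separators from $\cI$ to $P_{[1,m]}$ and from $P_{[1,m]}$ to $\cO$. They have at most $t$ vertices together. By enlarging $V_0$ and $V_{m+1}$, we may assume that they avoid $V_1,\dots,V_m$.

\textit{Step 2: A path $Q$ meeting every $P_s$.} There are three cases.

(a) If $\beta=t$, let $Q=P$.

(b) If $\beta<t$ and $\kappa=2t$, take $2t$ disjoint paths from $P_1$ to $P_m$. For $1<s<m$, fewer than $t$ of them avoid $P_s$. By the pigeonhole principle, after merging layers, some $t+1$ of them meet every $P_s$. Let $Q$ be one of these.

(c) Otherwise $1\le\kappa<2t$. Take a system $\mathcal Q$ of $\kappa$ disjoint paths from $P_1$ to $P_m$. It meets every $P_{[s-1,s+1]}$, as otherwise $b(P_{[1,s-1]}\to P_{[s+1,m]})>\kappa$. After merging layers, some $Q\in\mathcal Q$ meets every $P_s$.

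Each step loses a computable amount. For a suitable $m_0(t)$ we can therefore finish with $m=4t(c+2)$. Divide $V_1,\dots,V_m$ into $c+2$ groups of $4t$ consecutive layers. The parts of $Q$ in the $c$ middle groups are the blocks, and $U$ is their union.

\textit{Step 3: The subpath of $Q$ with inner vertices $U$ is well attached.}
By symmetry it suffices to treat $\cI$. A path from $\cI$ to $U$ can be continued along $Q$ to $P_m$, so it meets the separator chosen in Step~1. Thus $b(\cI\to U)\le k^-$.

Fix a block $J$ and a vertex set $Y$ with $|Y|<k^-\le t$. Call a vertex \emph{reached} if there is a path to it from $\cI$ in $\cG_J-Y$. We must show that some vertex of $J$ is reached.

The first group contains four consecutive layers $V_s,\dots,V_{s+3}$ disjoint from $Y$. The group of $J$ contains four such layers $V_r,\dots,V_{r+3}$. The graph $\cG_J$ retains all edges within the group of $J$, and all edges within the union of $V_0$ and the first group. Since $b(\cI\to P_s)>|Y|$, some vertex of $P_s$ is reached, and hence all of $P_{s+1}$ is reached. Also, $P$ leads from every vertex of $P_{r+2}$ to a vertex of $J$ in $P_{r+3}$. It is therefore enough to reach a vertex of $P_{r+2}$.

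In case (a), there are $t$ disjoint paths from $P_{s+1}$ to $P_{r+2}$ that avoid $P_{[s+2,r+1]}$. They avoid $U\setminus J$, and one of them avoids $Y$.

In case (b), one of the $t$ chosen paths other than $Q$ avoids $Y$. It is disjoint from $U$, and it meets both $P_{s+1}$ and $P_{r+2}$.

In case (c), let $X_1$ be a minimum separator from $P_{[1,s+1]}$ to $P_{[s+3,m]}$, and let $X_2$ be one from $P_{[1,r]}$ to $P_{[r+2,m]}$. Each has $\kappa$ vertices, one on every path of $\mathcal Q$. The set $X_1$ also has one vertex on each of $\kappa$ disjoint paths from $P_{s+1}$ to $P_{s+3}$. These paths stay in layers disjoint from $Y$, so all of $X_1$ is reached. Similarly, $X_2$ lies in $V_r\cup V_{r+1}\cup V_{r+2}$, and each of its vertices has a path to $P_{r+2}$ in $\cG_J-Y$.

Suppose that no vertex of $P_{r+2}$ is reached. The paths of $\mathcal Q$ lie in $\cG_J$, so each contains a vertex of $Y$ before its vertex of $X_2$. Let $Y_0$ consist of $\kappa$ such vertices, one from each path. Consider any path in $\cG$ from $\cI$ to $P_{r+2}$ that avoids $X_2$. It cannot meet a path of $\mathcal Q$ before $X_2$, because $X_2$ separates $P_1$ from $P_{r+2}$. So it avoids $Y_0$ and the blocks before $J$. It also avoids the blocks after $J$, which lie in later layers. It is thus a path of $\cG_J$, and it must meet $Y\setminus Y_0$. Therefore $(Y\setminus Y_0)\cup X_2$ separates $\cI$ from $P_{r+2}$ in $\cG$. This set has fewer than $k^-$ vertices, a contradiction.
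\end{proof}

\begin{lem}\label{lem:anti}
If there are $t^2+t+1$ strong components with no path from any one of them to another, then the network has a lossless vertex.
\end{lem}

\begin{proof}
Take $p=t^2+1$ of these components that contain no terminal, say $S_1,\dots,S_p$. Fix generic values $\theta$ for the modules not incident with them. A walk visits at most one $S_s$, and it cannot return after leaving. Hence $H=H_0+H_1+\dots+H_p$, where $H_0$ is constant and $H_s$ depends only on the modules incident with $S_s$.

Let $L_s$ be the span of the matrices $T_{\cO,l}T_{i,\cI}$, where $i$ is the tail of an edge entering $S_s$ and $l$ is the head of an edge leaving it. These matrices depend only on $\theta$. The image of $H_s$ lies in $L_s$. It contains all multiples of each of these matrices, as we see by keeping only one path through $S_s$.

Let $A_s$ be the closure of the image of $H_1+\dots+H_s$, with $A_0=\{0\}$. These irreducible varieties increase with $s$ and have dimension at most $t^2$. So $A_s=A_{s-1}$ for some $s$, and one such $s$ serves for a dense set of $\theta$. Then $A_s$ is invariant under adding any value of $H_s$, and consequently $A_s+L_s\subseteq A_s$.

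Let $v\in S_s$. In $\cG^v$, the walks that use $S_s$ or a new edge still contribute a matrix in $L_s$, and the other terms are unchanged. Thus $H$ still lies in $H_0+A_p$, on which every dependency in $\cG$ vanishes.
\end{proof}

\subsection{Proof of the Dependency Condition}

\begin{pro}\label{pro:exists}
There is a computable $g(t)$ such that every pattern with at most $t$ terminals and more than $g(t)$ nonterminal columns has a lossless edge.
\end{pro}

\begin{proof}
Fix an admissible matching, with network $\cG$. By Lemmas~\ref{lem:path} and~\ref{lem:wall}, we may assume that $\cG$ has no wall of order $tc+1$. Write $\omega=\omega(tc+1)$.

\textit{Step 1: A direction of low connectivity.}
Order the hidden vertices arbitrarily, and write $A<B$ if all of $A$ precedes all of $B$. Ramsey's theorem gives a set $W$ of hidden vertices, of any prescribed size $m\ge10\omega$, such that $b(A\to B)$ and $b(B\to A)$ are each constant over the $\omega$-element subsets $A<B$ of $W$.

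Apply Lemma~\ref{lem:grid} to $W$, and list the strong components of $\cG-X$ in topological order. The shortest initial segment with at least $2\omega$ vertices of $W$ leaves at least $m/2-3\omega\ge2\omega$ of them in later components. We can choose $\omega$ vertices of $W$ from each of these two parts so that one chosen set precedes the other in the order of $W$. Since $X$ separates the second part from the first, one of the two constants is less than $\omega$. After reversing the order if necessary,
\begin{equation}\label{eq:back}
b(B\to A)=\kappa<\omega\quad\text{whenever }A<B.
\end{equation}
This extends to all subsets of $W$ with at least $\omega$ elements, because $\kappa+1$ disjoint paths would have their ends in $\omega$-element subsets.

\textit{Step 2: Reversing the backward paths.}
Let $A_0$ and $B_0$ consist of the first and last $\omega$ elements of $W$, and call the other elements \emph{middle}. Take $\kappa$ disjoint paths from $B_0$ to $A_0$. For each such path $v_1,\dots,v_k$, make $v_k$ a terminal, and add a terminal column $v_0$ adjacent only to the row of $v_1$. Then rematch the row of $v_j$ with the column $v_{j-1}$, for $1\le j\le k$. This gives an admissible matching of a pattern $\tilde\cB$ with at most $t'=t+2\omega$ terminals. Its network $\tilde\cG$ contains the reversed paths $v_k,\dots,v_0$.

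For a middle element $z$, let $z^*$ be the column now matched with the original row of $z$. Thus $z^*=z$ if $z$ is on none of the paths, and otherwise $z^*$ follows $z$ on its reversed path. We claim that
\begin{equation}\label{eq:noaug}
\tilde\cG\text{ has no path from }z_2^*\text{ to }z_1\text{ if }z_1<z_2 .
\end{equation}
Indeed, rematching along such a path would uncover the original row of $z_2$ and the column $z_1$. Now drop the new columns together with their rows. What remains is a matching of $\cB$ that misses exactly $\kappa+1$ rows, all belonging to $B_0\cup\{z_2\}$. Besides the original inputs, it misses exactly $\kappa+1$ columns, all in $A_0\cup\{z_1\}$. Its symmetric difference with the original matching gives $\kappa+1$ disjoint paths in $\cG$ from $B_0\cup\{z_2\}$ to $A_0\cup\{z_1\}$. This contradicts \eqref{eq:back}.

By \eqref{eq:noaug}, a strong component of $\tilde\cG$ contains at most one middle element outside the reversed paths. It contains at most two from each reversed path. For if it contained three, it would also contain $z^*$ for the first two of them along that path, contrary to \eqref{eq:noaug}. Hence $\tilde\cG$ has at least $(m-2\omega)/(2\omega)$ strong components.

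\textit{Step 3: A lossless edge.}
Choose $m$ so that this number exceeds $m_0(t')(t'^2+t'+1)$. By Dilworth's theorem, either a path meets $m_0(t')$ components, or $t'^2+t'+1$ components are pairwise unreachable. Lemmas~\ref{lem:path}, \ref{lem:chain} and~\ref{lem:anti} give a lossless edge of $\tilde\cB$. It is lossless in $\cB$ by Lemma~\ref{lem:elim}.
\end{proof}

The edge just found need not belong to the original matching, so its elimination need not be an immersion of the original network. A labelling argument removes this difficulty.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Split every $z\in Z$ into an input, which carries its outgoing edges, and an output, which carries its incoming edges. The equations of the outputs and of the vertices outside $Z$ form a pattern $\cB$ with at most $2n$ terminals and a natural admissible matching $\mu$. We have $T_{Z,Z}=(I-H)^{-1}$, so $\dep_Z(\cG)$ and $\cW(\cB)$ determine each other. The same holds for each immersed graph, where a loop at a vertex outside $Z$ is absorbed in its matching edge.

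Apply Proposition~\ref{pro:exists} repeatedly. We reach a pattern $\cB_0$ with $\cW(\cB_0)=\cW(\cB)$ and at most $g_0=g(2n)+2n$ columns. We now label each row and column of $\cB$ by a set $\lambda(\cdot)$ of columns of $\cB_0$, so that
\begin{equation}\label{eq:label}
\lambda(x)\subseteq\lambda(\rho)\quad\text{for every edge }(\rho,x).
\end{equation}
In $\cB_0$, let $\lambda(x)=\{x\}$, and let $\lambda(\rho)$ be the set of neighbours of $\rho$. Undo the eliminations in reverse order. When a pair $(\rho,x)$ is restored, give both of its members the union of the labels of the other columns adjacent to $\rho$. The elimination joined these columns to every other row adjacent to $x$, so \eqref{eq:label} is maintained.

Let $\cB^+$ have the rows and columns of $\cB$, and all edges permitted by \eqref{eq:label}. By transitivity of inclusion, eliminating a pair with equal labels from $\cB^+$ creates no new edge. Eliminating all the restored pairs therefore leaves exactly $\cB_0$. By Lemma~\ref{lem:elim},
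\begin{equation}\label{eq:plus}
\cW(\cB^+)\subseteq\cW(\cB_0)=\cW(\cB).
\end{equation}

Let $X$ be the set of vertices outside $Z$ whose row and column under $\mu$ have different labels. In the sum
\begin{equation*}
\sum_{(\rho,x)\in\mu}\bigl(|\lambda(\rho)|-|\lambda(x)|\bigr)
\end{equation*}
every term is nonnegative, and each vertex of $X$ contributes at least one. The contributions of the eliminated rows and columns cancel, so the sum is at most $g_0^2$. Hence $S=Z\cup X$ has at most $h(n)=n+g_0^2$ vertices.

Labels do not decrease along a walk whose inner vertices lie outside $S$. The pattern of $\cG\langle S\rangle$ therefore satisfies \eqref{eq:label}. Adding back the vertices outside $S$ as isolated matching edges does not change its variety, and it gives a subpattern of $\cB^+$. So \eqref{eq:plus} yields $\dep_Z(\cG)\subseteq\dep_Z(\cG\langle S\rangle)$. The reverse inclusion is \eqref{eq:easy}.
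\end{proof}

\subsection{Identifiability of Modules and Networks}

We first consider one module in an arbitrarily large network.

\begin{thm}\label{thm:single}
Let $e=(i,j)\in\cE$, $Z=\cR\cup\cC\cup\{i,j\}$ and $n=K+N+2$. Among the sets $S\supseteq Z$ with $|S|\le h(n)$, choose one that minimises $\tau_{Z,Z}((\cG-e)\langle S\rangle)$. Let $\cG^*$ be $(\cG-e)\langle S\rangle$ with $e$ added back, possibly as a parallel edge. Then the module on $e$ is locally (globally) identifiable in $\cG$ if and only if it is locally (globally) identifiable in $\cG^*$. For fixed $K$ and $N$, both properties are decidable in deterministic polynomial time.
\end{thm}

\begin{proof}
Let $T'$ be the transfer matrix without $e$, let $x$ be the module on $e$, and let $E_{ji}$ be a matrix unit. In either network,
\begin{equation*}
T_{Z,Z}=\bigl((T'_{Z,Z})^{-1}-xE_{ji}\bigr)^{-1},
\end{equation*}
and $x$ is independent of $T'_{Z,Z}$. By Corollary~\ref{cor:min}, $T'_{Z,Z}$ has the same dependencies in both networks. Hence the pair $(T_{\cC,\cR},x)$ satisfies the same polynomial relations in both, and these relations decide the two properties. They can be computed in $\cG^*$ by elimination of variables, at a cost that depends only on $n$.
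\end{proof}

For the full network, Theorem~\ref{thm:main} is applied to small blocks of $T$. This allows one of $K$ and $N$ to be unrestricted. Put
\begin{equation*}
N_0(K)=K+(K+1)\left(\tbinom{K^2+K}{K}+K^{K^2}\right).
\end{equation*}

\begin{thm}\label{thm:full}
Let $\cG$ have no isolated vertex, and let $K\ge1$. The network is locally identifiable if and only if the following conditions hold.
\begin{enumerate}
\item $\cR\cup\cC=\cV$.
\item $b(\cR\to\cN_j^-)=|\cN_j^-|$ for every vertex $j$.
\item There is a set $C_0\subseteq\cC$ with $|C_0|\le N_0(K)$ such that, in $\cG\langle S\rangle$, the entries of $T_{\cR,\cR}$ are algebraic over $\mathbb{C}(T_{C_0,\cR})$. Here $S$ is a minimiser from Corollary~\ref{cor:min} for $Z=\cR\cup C_0$.
\end{enumerate}
If $\cG$ is acyclic, global identifiability is characterised in the same way, with ``algebraic over'' replaced by ``contained in''. For fixed $K$ and arbitrary $N$, these conditions are decidable in deterministic polynomial time. Reversing all edges and exchanging $\cR$ with $\cC$ gives the same results for fixed $N$ and arbitrary $K$.
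\end{thm}

\begin{proof}
By Corollary~\ref{cor:min}, condition 3) means the same in $\cG$ as in $\cG\langle S\rangle$, so we work in $\cG$. Let $\alpha_j$ and $\delta_j$ be the $j$th rows of $T_{\cV,\cR}$ and $I_{\cV,\cR}$. Then
\begin{equation}\label{eq:row}
\alpha_j-\delta_j=\sum_{i\in\cN_j^-}G_{ji}\alpha_i .
\end{equation}

\textit{Sufficiency:} By 1) and 3), all $\alpha_j$ are algebraic over $\mathbb{C}(T_{\cC,\cR})$, or contained in it. By 2) and \eqref{eq:rank}, the vectors on the right of \eqref{eq:row} are independent, so each module is a rational function of the $\alpha_j$.

\textit{Necessity:} Conditions 1) and 2) are known \cite{BGH,CSLV}. If 1) fails, the signal at a vertex outside $\cR\cup\cC$ can be rescaled. If 2) fails, row $j$ of $G$ can be changed by any multiple of a linear relation among the $\alpha_i$. Neither change affects $T_{\cC,\cR}$. In particular, all in-degrees are at most $K$.

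For 3), replace the rows $\cR\setminus\cC$ of $T_{\cV,\cR}$ by a matrix $Y$ of at most $K^2$ unknowns, and call the resulting rows $\alpha'_j$. For every $j$, form the matrix with rows $\alpha'_j-\delta_j$ and $\alpha'_i$, $i\in\cN_j^-$, and require its minors of order $|\cN_j^-|+1$ to vanish. These are equations of degree at most $K$ in $Y$. We solve them over the algebraic closure of $\mathbb{C}(G)$. The true value $Y_0=T_{\cR\setminus\cC,\cR}$ is a solution.

Call a solution \emph{regular at $j$} if the $\alpha'_i$, $i\in\cN_j^-$, are independent. A solution that is regular at every $j$ defines a matrix $G'$ through \eqref{eq:row}. If $I-G'$ is nonsingular, then $G'$ has the same $T_{\cC,\cR}$ as $G$, and it determines $Y$. Local identifiability allows only finitely many such $G'$. Regularity and nonsingularity are open conditions that hold at $Y_0$, so $Y_0$ is an isolated solution.

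At most $\binom{K^2+K}{K}$ of the equations span all of them linearly. Let $C_0$ contain $\cR\cap\cC$ and the measured vertices occurring in these equations, at most $K+1$ for each. The solution set is then defined over $\mathbb{C}(T_{C_0,\cR})$, and its isolated point $Y_0$ is algebraic over this field. This proves 3).

Now let the network be acyclic and globally identifiable. Then $\det(I-G')=1$ always, so $Y_0$ is the only solution that is regular at every vertex. By B\'ezout's inequality there are at most $K^{K^2}$ isolated solutions. For each one other than $Y_0$, choose a vertex $j$ at which it is not regular, and add $\cN_j^-\cap\cC$ to $C_0$. Then $|C_0|\le N_0(K)$. Every conjugate of $Y_0$ over $\mathbb{C}(T_{C_0,\cR})$ is an isolated solution that is regular at all chosen vertices, so it equals $Y_0$. Hence the entries of $Y_0$ lie in that field.

\textit{Running time:} Condition 2) requires only maximum flows. For fixed $K$ there are polynomially many sets $C_0$. For each of them, Corollary~\ref{cor:min} reduces 3) to a computation on a graph whose size is bounded in terms of $K$.
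\end{proof}

\section{Conclusion}\label{sec:con}

For networks with independently parametrised modules, all polynomial dependencies among the transfer functions between $n$ vertices are determined by an immersed graph with at most $h(n)$ vertices. This turns the separator condition for vanishing minors into a necessary and sufficient condition for arbitrary dependencies. It gives exact graph conditions for generic identifiability of a module when $K$ and $N$ are fixed, and for generic local identifiability of the network when either is fixed.

We have not determined whether $h$ can be taken polynomial, as it can for ranks. The global statement of Theorem~\ref{thm:full} is proved only for acyclic networks, and identifiability at every parameter value, as defined in \cite{CSLV}, is not characterised here.

\end{document}
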